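\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{Short proofs for opinion dynamics with friends and non-determinism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the {\em Hegselmann-Krause (HK) system}, each of $n$ agents repeatedly replaces its opinion by the average of the opinions within distance $1$ of it. Bhattacharyya and Shiragur proved polynomial bounds for two variants: one in which agents listen only to their friends in an undirected social network, and one in which an adversary perturbs the moves of agents on a line. We give short, elementary proofs of both theorems, and the proofs yield better bounds. In the first variant, in any dimension, there are at most $n^4/\eps^2$ steps in which two agents at distance at least $\eps$ interact. The earlier bound was $O(n^5/\eps^2)$ and relied on a spectral gap estimate. In the second variant, if the relative perturbations are at most $1/(2n)$, the agents are trapped in intervals of length $\rho\leq 1$ after $O(n^3+\log(1/\rho)/\log n)$ steps. The earlier bound had $n^4$ in place of $n^3$ and required perturbations below $1/(4n^2)$.
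\end{abstract}

\section{Introduction}

People revise their opinions by listening to one another, and they listen most readily to those who nearly agree with them already. The averaging model of DeGroot \cite{DeG74} describes the first of these tendencies. The {\em Hegselmann-Krause} system \cite{HK02} adds the second. Agent $i\in[n]$ holds the opinion $x_t(i)\in\R^d$ at time $t$, and all agents update at once by the rule
\begin{equation}\label{eqn:hk}
x_{t+1}(i)=\frac{1}{|\cN_t(i)|}\sum_{j\in\cN_t(i)}x_t(j).
\end{equation}
Here $\cN_t(i)=\{j:\|x_t(j)-x_t(i)\|\leq 1\}$ is the set of {\em neighbors} of $i$, and the norm is Euclidean. Every agent is its own neighbor.

This system is now fairly well understood. On the line it freezes within $O(n^3)$ steps \cite{BBCN13,MT13}, and Ye and Goel \cite{YG26} recently found configurations that need $\Omega(n^3)$ steps. In any dimension it freezes within $O(n^4)$ steps, by a theorem of Martinsson \cite{Mar15}. The details of the rule matter, however: if the agents have different confidence radii, the opinions may cycle forever \cite{ET26}. It is therefore useful to know which changes to the model preserve polynomial bounds, and to have arguments simple enough to show why.

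\subsection{Our Contributions}

Bhattacharyya and Shiragur \cite{BS15} treated two such changes and proved one main theorem for each. We reprove both theorems from first principles, in stronger forms.

\begin{itemize}
\item
\textbf{Social Hegselmann-Krause}:
Fix an undirected graph $G$ on $[n]$ with a loop at every vertex, called the {\em social network}. The agents follow (\ref{eqn:hk}) with
\[
\cN_t(i)=\{j:(i,j)\in E(G)\text{ and }\|x_t(j)-x_t(i)\|\leq 1\}.
\]
Such a system may never freeze, so one counts the steps that contain a substantial disagreement. Step $t$ is {\em $\eps$-non-trivial} if two neighbors are at distance at least $\eps$ at time $t$.\footnote{The definition in \cite{BS15} reads ``at most''. This is a misprint: the proof there uses a lower bound on the distance, and the result is understood in that sense in \cite{PFT19,BHK24}.}

\begin{theorem}\label{thm:soc}
For every $\eps>0$, every social network and every initial configuration of $n$ agents in $\R^d$, the social HK system has at most $n^4/\eps^2$ steps that are $\eps$-non-trivial.
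\end{theorem}

The bound in \cite{BS15} is $O(n^5/\eps^2)$. That paper also bounds the number of steps with large ``active energy'', and it allows the network to change in a ``friendly'' way. Our argument covers both extensions (Theorems~\ref{thm:act} and~\ref{thm:friendly}).

\item
\textbf{Non-deterministic Hegselmann-Krause}:
Now $d=1$ and there is no social network. In the {\em $\eps$-non-deterministic} system, the rule is
\begin{equation}\label{eqn:nd}
x_{t+1}(i)=x_t(i)+\frac{1}{|\cN_t(i)|}\sum_{j\in\cN_t(i)}(1+\eps_{i,j,t})\bigl(x_t(j)-x_t(i)\bigr),
\end{equation}
where an adversary picks the numbers $\eps_{i,j,t}\in[-\eps,\eps]$. In the main theorem of \cite{BS15} these numbers do not depend on $j$; the general rule is treated there in a remark.

\begin{theorem}\label{thm:nd}
Let $n\geq 2$, $0\leq\eps\leq\frac1{2n}$ and $0<\rho\leq 1$. After $8n^3+\lceil\log(1/\rho)/\log n\rceil$ steps of any $\eps$-non-deterministic HK system on the line, the agents lie in intervals of length at most $\rho$ that are more than $1$ apart, and no agent ever leaves its interval.
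\end{theorem}

The bound in \cite{BS15} is $O(n^4+\log(1/\rho)/\log n)$ for $\eps<\frac1{4n^2}$, and the authors ask for a wider range of $\eps$. By the lower bound of \cite{YG26}, the exponent $3$ in Theorem~\ref{thm:nd} is optimal (Remark~\ref{rem:tight}).
\end{itemize}

\subsection{Our Techniques}

\paragraph{Social HK.}
Like \cite{BS15}, we use the energy of Roozbehani, Megretski and Frazzoli \cite{RMF08}, adapted to the network. The task is to show that it drops noticeably in a non-trivial step. Following \cite{Mar15}, the proof in \cite{BS15} symmetrizes the update matrix, expands in eigenvectors, and quotes a bound on the absolute spectral gap of a random walk. The later analysis in \cite{PFT19} rests on the same estimates.

We need only the fact that deviations from an average sum to zero, which we use with two sets of weights. Weighting each agent by its displacement writes the energy drop as a sum of squares. This identity is known \cite{RMF08}; see \cite[Theorem 4.3]{BBCN13}, and \cite{CW15} for a term-by-term derivation. Weighting each agent by $\pm1$, according to its side of a threshold, bounds the distance between neighbors in terms of the same sum of squares.

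The closest precedent for the second step is due to Berenbrink et al.\ \cite{BHK24}, who study asynchronous updates. By summing across a threshold, they bound the longest edge by the degree-weighted sum of the displacements. Their inequality could be combined with \cite{RMF08} to recover the bound $O(n^5/\eps^2)$. What we add is to apply the threshold to the segments that join an agent's {\em new} position to its neighbors' {\em old} positions. This produces exactly the quantities that are squared in the energy identity. It saves a factor of $n$, and it also controls the active energy.

\paragraph{Non-deterministic HK.}
For the classical system, \cite{BBCN13} shows that within two steps the leftmost unfrozen agent merges, freezes or advances by $\Omega(1/n^2)$. Perturbed agents need not merge, and they can overtake one another. To cope with this, \cite{BS15} classifies the agents by comparing their neighborhoods with that of the leftmost agent, and follows the classes through three cases. One of the cases is allowed to recur $n$ times before any progress is made.

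We keep the two-step advance of \cite{BBCN13}, but we watch a fixed interval instead of an agent. If a cluster begins at $0$, then any agent in $[\frac1{2n},1]$ pulls its whole left end forward. If that interval is empty and the cluster extends past it, then some agent enters the interval in the next step. No neighborhoods have to be compared. The last phase, in which clusters of width at most $1$ contract, is as in \cite{BS15}.

\section{Social HK Model}\label{sec:soc}

Let $E_t=\{(i,j):j\in\cN_t(i)\}$. This set of ordered pairs is symmetric and contains every pair $(i,i)$. The {\em active energy} and the {\em energy} at time $t$ are
\[
\cE^{\rm act}_t=\sum_{(i,j)\in E_t}\|x_t(i)-x_t(j)\|^2,
\qquad
\cE_t=\cE^{\rm act}_t+\sum_{(i,j)\notin E_t}1 .
\]
Thus $0\leq\cE_t\leq n^2$. We measure the progress made in step $t$ by
\[
K_t=\sum_{(i,j)\in E_t}\Bigl(\|x_t(i)-x_t(j)\|^2-\|x_{t+1}(i)-x_{t+1}(j)\|^2\Bigr).
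\]
The first lemma is the usual bookkeeping, as in \cite{RMF08,BS15}.

\begin{lemma}\label{lem:budget}
For every $T$, we have $\sum_{t<T}K_t\leq n^2$.
\end{lemma}
\begin{proof}
Every pair contributes at most $1$ to $\cE_{t+1}$. A pair in $E_t$ contributes at most its new squared distance, since it can leave $E_t$ only if that distance exceeds $1$. Hence $\cE_{t+1}\leq\cE_t-K_t$. Now sum over $t$.
\end{proof}

The next statement concerns a single round of averaging on an arbitrary graph.

\begin{proposition}\label{prop:avg}
Let $E\subseteq[n]^2$ be symmetric and contain every pair $(i,i)$. Given $x_1,\dots,x_n\in\R^d$, let $y_i$ be the average of the $x_j$ with $(i,j)\in E$, and let $K=\sum_{(i,j)\in E}(\|x_i-x_j\|^2-\|y_i-y_j\|^2)$. Then
\[
\|x_u-x_v\|^2\leq n^2K\qquad\text{for all }(u,v)\in E.
\]
\end{proposition}
\begin{proof}
Both sides are sums over coordinates, so we may assume $d=1$. All sums below run over $(i,j)\in E$. By the definition of $y$ and the symmetry of $E$,
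\begin{equation}\label{eqn:zero}
\sum a_i(y_i-x_j)=0=\sum a_j(y_j-x_i)\qquad\text{for all }a\in\R^n.
\end{equation}
Put $\delta_i=y_i-x_i$. Expanding the squares shows that
\[
(x_i-x_j)^2-(y_i-y_j)^2=(\delta_i+\delta_j)^2-2\delta_i(y_i-x_j)-2\delta_j(y_j-x_i),
\]
so (\ref{eqn:zero}) gives
\begin{equation}\label{eqn:squares}
K=\sum(\delta_i+\delta_j)^2 .
\end{equation}

Choose a threshold $c$, and let $\sigma(z)=1$ for $z>c$ and $\sigma(z)=-1$ for $z\leq c$. Since $\delta_i+\delta_j=(y_i-x_j)+(y_j-x_i)$, we get from (\ref{eqn:zero}), (\ref{eqn:squares}) and Cauchy-Schwarz that
\begin{equation}\label{eqn:cut}
\sum\bigl(\sigma(y_i)-\sigma(x_j)\bigr)(y_i-x_j)
=-\sum\sigma(x_j)(y_i-x_j)
=-\sum\sigma(x_j)(\delta_i+\delta_j)
\leq n\sqrt K .
\end{equation}
A term of the leftmost sum equals $2|y_i-x_j|$ if $\sigma(y_i)\neq\sigma(x_j)$, and $0$ otherwise. So for any $(i,j)\in E$, the choice $c=\min(y_i,x_j)$ gives $|y_i-x_j|\leq\frac12n\sqrt K$. Applying this to $(u,u)$ and $(u,v)$, we obtain
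\[
|x_u-x_v|\leq|y_u-x_u|+|y_u-x_v|\leq n\sqrt K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soc}]
By Proposition~\ref{prop:avg}, every step has $K_t\geq0$, and an $\eps$-non-trivial step has $K_t\geq\eps^2/n^2$. By Lemma~\ref{lem:budget}, there are at most $n^4/\eps^2$ such steps.
\end{proof}

Adding (\ref{eqn:cut}) over all thresholds gives the active energy bound of \cite{BS15} as well.

\begin{theorem}\label{thm:act}
For every $\eps>0$, a social HK system of $n$ agents in $\R^d$ has $\cE^{\rm act}_t>\eps$ at no more than $n^5/\eps$ times $t$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:budget}, it suffices to prove $\sum\|x_i-x_j\|^2\leq n^3K$ in the setting of Proposition~\ref{prop:avg}. Again we may assume $d=1$. By (\ref{eqn:cut}), the lengths $|y_i-x_j|$ with $\sigma(y_i)\neq\sigma(x_j)$ add up to at most $\frac12n\sqrt K$, so their squares add up to at most $n^2K/4$. Every nonzero length is counted for at least one of the $2n$ thresholds $x_1,\dots,x_n,y_1,\dots,y_n$. Hence $\sum(y_i-x_j)^2\leq n^3K/2$. Also, the terms with $i=j$ in (\ref{eqn:squares}) show that $\delta_1^2+\dots+\delta_n^2\leq K/4$.

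Now square $x_i-x_j=(y_i-x_j)-\delta_i$ and sum over $E$. The cross term vanishes by (\ref{eqn:zero}), so
\[
\sum_{(i,j)\in E}(x_i-x_j)^2=\sum_{(i,j)\in E}(y_i-x_j)^2+\sum_{(i,j)\in E}\delta_i^2\leq\frac{n^3K}{2}+\frac{nK}{4}\leq n^3K.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:classical}
Theorem~\ref{thm:soc} also implies Martinsson's bound for the classical system. Take $G$ complete. If a step is not $\frac12$-non-trivial, then being neighbors is an equivalence relation, and each class moves to a single point. So either the system is frozen or two distinct opinions merge, and merges occur in at most $n-1$ steps. The system therefore freezes within $4n^4+n$ steps, in any dimension.
\end{remark}

\subsection{Changing social network}

Suppose that step $t$ uses its own social network $G_t$, undirected and with all loops, which may depend on the opinions. Define $\cN_t(i)$ and $E_t$ using $G_t$.

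\begin{definition}[\cite{BS15}]
The system is {\em friendly} if every $(i,j)\in E_t$ with $\|x_{t+1}(i)-x_{t+1}(j)\|\leq1$ belongs to $E_{t+1}$.
\end{definition}

\begin{theorem}\label{thm:friendly}
Theorems~\ref{thm:soc} and~\ref{thm:act} hold for friendly systems.
\end{theorem}
\begin{proof}
Only Lemma~\ref{lem:budget} compares $E_t$ with $E_{t+1}$, and friendliness is exactly the property that its proof uses.
\end{proof}

\section{Non-Deterministic Hegselmann-Krause Model}\label{sec:nd}

Throughout this section the agents follow (\ref{eqn:nd}), with $n\geq2$ and $\eps\leq\alpha:=\frac1{2n}$.

\begin{lemma}\label{lem:weights}
The position $x_{t+1}(i)$ is a convex combination of the positions $x_t(j)$, $j\in\cN_t(i)$, in which every weight is at least $\alpha$.
\end{lemma}
\begin{proof}
Let $k=|\cN_t(i)|\leq n$. The weights in (\ref{eqn:nd}) sum to $1$. A neighbor $j\neq i$ has weight at least $(1-\eps)/k\geq\alpha$, and $i$ itself has weight at least
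\[
1-\frac{(k-1)(1+\eps)}{k}=\frac{1-(k-1)\eps}{k}\geq\alpha.\qedhere
\]
\end{proof}

Divide the agents into {\em clusters} by cutting the line at every gap longer than $1$. The {\em width} of a cluster is the length of the interval that it spans. By Lemma~\ref{lem:weights} and induction on time, the agents of a cluster stay in this interval forever and never have a neighbor outside the cluster. Thus clusters can split but cannot merge. Let $W_t$ be the largest width of a cluster at time $t$, so that $W_0\leq n-1$.

\begin{lemma}\label{lem:shrink}
For every $t$, we have $W_{t+2}\leq\max(1,\,W_t-\alpha^2)$.
\end{lemma}
\begin{proof}
It suffices to consider a cluster of width $w>1$ at time $t$. Translate it so that it spans $[0,w]$, and discard all other agents. The positions remain nonnegative, so Lemma~\ref{lem:weights} gives
\begin{equation}\label{eqn:pull}
x_{s+1}(i)\geq\alpha\,x_s(j)\qquad\text{whenever }s\geq t\text{ and }j\in\cN_s(i).
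\end{equation}

We claim that $[\alpha,1]$ contains an agent at some time $s\in\{t,t+1\}$. Suppose that it is empty at time $t$. The cluster has no gap longer than $1$, so there are neighbors $i,j$ with $x_t(i)<\alpha$ and $x_t(j)>1$. By (\ref{eqn:pull}), $x_{t+1}(i)\geq\alpha$. On the other hand, $i$ gives weight at least $\alpha$ to itself, so it moves by at most $1-\alpha$, and $x_{t+1}(i)<1$. This proves the claim.

At time $s$, every agent has a neighbor at a position $\geq\alpha$: an agent in $[0,1]$ has the one supplied by the claim, and an agent beyond $1$ has itself. By (\ref{eqn:pull}), all agents lie in $[\alpha^2,w]$ at time $s+1$, and hence at time $t+2$.
\end{proof}

\noindent
\textbf{Theorem~\ref{thm:nd} (recalled).}
{\em Let $n\geq 2$, $0\leq\eps\leq\frac1{2n}$ and $0<\rho\leq 1$. After $8n^3+\lceil\log(1/\rho)/\log n\rceil$ steps of any $\eps$-non-deterministic HK system on the line, the agents lie in intervals of length at most $\rho$ that are more than $1$ apart, and no agent ever leaves its interval.}

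\begin{proof}
By Lemma~\ref{lem:shrink}, $W_t\leq1$ for all $t\geq 2n/\alpha^2=8n^3$. At such a time, the neighbors of an agent are precisely the members of its cluster, so (\ref{eqn:nd}) sends it to within $\eps W_t$ of the cluster's average. Hence $W_{t+1}\leq2\eps W_t\leq W_t/n$. After $\lceil\log(1/\rho)/\log n\rceil$ more steps, every cluster has width at most $\rho$, and the intervals spanned by the clusters have the required properties.
\end{proof}

\begin{remark}\label{rem:tight}
The adversary may set every $\eps_{i,j,t}$ to $0$, which gives the classical system. That system is frozen one step after the conclusion of Theorem~\ref{thm:nd} holds, even for $\rho=1$. Ye and Goel \cite[Theorem 1.1]{YG26} construct configurations of $n$ agents on the line that take $\Omega(n^3)$ steps to freeze. So the term $8n^3$ is optimal up to a constant factor.
\end{remark}

\section{Future Directions}

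\begin{itemize}
\item
By Theorem~\ref{thm:soc}, Remark~\ref{rem:classical} and \cite{YG26}, the largest possible number of $\frac12$-non-trivial steps in a social HK system lies between $\Omega(n^3)$ and $O(n^4)$. What is the correct exponent?

\item
When $\eps>\frac1{n-1}$, an agent following (\ref{eqn:nd}) may give itself negative weight, and Lemma~\ref{lem:weights} fails. Does a polynomial bound hold when $\eps$ is a small constant?
\end{itemize}

\begin{thebibliography}{BBCN13}

\bibitem[BBCN13]{BBCN13}
A.~Bhattacharyya, M.~Braverman, B.~Chazelle, and H.~L. Nguyen.
On the convergence of the Hegselmann-Krause system.
In {\em Proc.\ 4th Innovations in Theoretical Computer Science}, pages 61--66, 2013. Numbering follows arXiv:1211.1909.

\bibitem[BHK+24]{BHK24}
P.~Berenbrink, M.~Hoefer, D.~Kaaser, P.~Lenzner, M.~Rau, and D.~Schmand.
Asynchronous opinion dynamics in social networks.
{\em Distributed Computing}, 37(3):207--224, 2024. arXiv:2201.12923.

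\bibitem[BS15]{BS15}
A.~Bhattacharyya and K.~Shiragur.
How friends and non-determinism affect opinion dynamics.
arXiv:1503.01720, 2015.

\bibitem[CW15]{CW15}
B.~Chazelle and C.~Wang.
Inertial Hegselmann-Krause systems.
arXiv:1502.03332, 2015.

\bibitem[DeG74]{DeG74}
M.~H. DeGroot.
Reaching a consensus.
{\em Journal of the American Statistical Association}, 69(345):118--121, 1974.

\bibitem[ET26]{ET26}
S.~R. Etesami and B.~Touri.
Heterogeneous Hegselmann-Krause dynamics need not converge.
arXiv:2610.20783, 2026.

\bibitem[HK02]{HK02}
R.~Hegselmann and U.~Krause.
Opinion dynamics and bounded confidence: models, analysis and simulation.
{\em Journal of Artificial Societies and Social Simulation}, 5(3), 2002.

\bibitem[Mar15]{Mar15}
A.~Martinsson.
An improved energy argument for the Hegselmann-Krause model.
arXiv:1501.02183, 2015.

\bibitem[MT13]{MT13}
S.~Mohajer and B.~Touri.
On convergence rate of scalar Hegselmann-Krause dynamics.
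In {\em Proc.\ American Control Conference}, 2013. arXiv:1211.4189.

\bibitem[PFT19]{PFT19}
R.~Parasnis, M.~Franceschetti, and B.~Touri.
On the convergence properties of social Hegselmann-Krause dynamics.
arXiv:1909.03485, 2019.

\bibitem[RMF08]{RMF08}
M.~Roozbehani, A.~Megretski, and E.~Frazzoli.
Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms.
In {\em Proc.\ IEEE Conference on Decision and Control}, pages 2252--2257, 2008.

\bibitem[YG26]{YG26}
Q.~Ye and A.~Goel.
A Hegselmann-Krause chain with cubic freezing time.
arXiv:2612.23998, 2026.

\end{thebibliography}

\end{document}
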